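# Non-stationary Delayed Bandit Convex Optimization: Arrival Order Decides Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2025) bound the dynamic regret of delayed online convex optimization in terms of the average delay $\bar d$, provided that feedback arrives in order. Under full information, this assumption is now known to be unnecessary. We show that it is necessary in the bandit setting once a delay may depend on the decision played, and we determine the cost of losing it. Let $T$ be the horizon, let the dimension $n$ be fixed, and let $\bar d\ge T^{(n+2)/(n+4)}$. For each known path-length $P\le T/\bar d$, the minimax dynamic regret is $\tilde\Theta(\sqrt{\bar dT(P+1)})$, whether or not feedback is in order. With in-order feedback, one algorithm attains this rate for all $P$. Without it, static regret $B$ forces dynamic regret $\Omega(\min\{T,\bar dT(P+1)/B\})$, even for oblivious losses on an interval, and we give an algorithm attaining this trade-off. In arbitrary dimension, for $nT^{1/4}\le\bar d\le T/\sqrt n$, the best bound of the form $A\sqrt{P+1}$ without the in-order assumption has $A=\tilde\Theta(n^{1/6}\bar d^{1/3}T^{2/3})$.

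## 1 Introduction

In bandit convex optimization, a player repeatedly picks $\hat x_t$ from a convex set $\mathcal K\subseteq\mathbb R^n$ and observes only the value $f_t(\hat x_t)$ of a convex loss. With delays, that value arrives at the end of round $t+d_t-1$. In a changing environment, performance is measured by the dynamic regret
$$\sum_{t=1}^Tf_t(\hat x_t)-\sum_{t=1}^Tf_t(u_t).$$
A good algorithm should control it for all values of the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$ at once.

Wan et al. (2025) prove the bound
$$O\big((\sqrt nT^{3/4}+(n\bar d)^{1/3}T^{2/3})\sqrt{P_T+1}\big)\tag{1}$$
under the assumption that values arrive in the order of their queries. Both the assumption and the term $\bar d^{1/3}T^{2/3}$ look like artifacts. Qiu et al. (2026) remove the assumption under full information, and Ryabchenko et al. (2026) reduce the delay term to $\sqrt{\bar dT}$ for static regret with delays fixed in advance.

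In applications, however, delays are often not fixed in advance. The time until a click depends on the advertisement shown, and the time to evaluate a function depends on the query point. For such delays, we show that either the assumption or the $T^{2/3}$ term can be removed from (1), but not both.

- First, we prove a lower bound on dynamic regret in terms of static regret, in every dimension (Theorem 1). It holds even if all losses are chosen beforehand.
- Second, we match it in fixed dimension when delays are large (Theorem 2). There, arrival order has no effect on the minimax rate for any single path-length, including static regret. It determines whether these rates can be achieved together.
- Third, we improve (1) to $\tilde O((\sqrt nT^{3/4}+\sqrt{\bar dT})\sqrt{P_T+1})$ when feedback is in order, or when delays are fixed in advance. Without either condition, the same algorithm matches our lower bound in high dimension when delays are large (Theorem 3).

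For example, take $n=1$, $\bar d=T^{2/3}$ and $P_T=T^{1/6}$. With in-order feedback, one algorithm has static regret $\tilde O(T^{5/6})$ and dynamic regret $\tilde O(T^{11/12})$. Without it, each rate is still attainable separately, but every algorithm attaining the first has dynamic regret $\tilde\Omega(T)$.

The reason is that small static regret permits few informative queries. The adversary can hold back exactly those queries for a long time, at little cost in average delay. Under the in-order assumption, it would also have to hold back every query behind them.

Section 2 reviews related work, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Related Work

### 2.1 Arbitrary Delays

Quanrud and Khashabi (2015) obtain $O(\sqrt{\bar dT})$ static regret from delayed gradients. With bandit feedback, Bistritz et al. (2022) add a term of order $\bar d^{1/3}T^{2/3}$ to the $T^{3/4}$ regret of Flaxman et al. (2005). Wan et al. (2024) obtain $\sqrt{dT}$ instead, where $d$ is the maximum delay, and Ryabchenko et al. (2026) obtain $\sqrt{\bar dT}$.

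For finitely many arms, van der Hoeven and Cesa-Bianchi (2022) study arm-dependent delays. Lancewicki et al. (2021) study reward-dependent delays, which can hide the gap between two stochastic arms. Our withholding rule builds on that idea.

### 2.2 Dynamic Regret

Zhang et al. (2018) achieve $O(\sqrt{T(P_T+1)})$ for all path-lengths by aggregating learning rates, and Zhao et al. (2021) carry this method to bandit feedback. Wan et al. (2025) add delays to both settings.

We will use Theorem 3 of Wan et al. (2025): on $[-1,1]$, delays of at most $d$ force dynamic regret $\Omega(\min\{T,\sqrt{dT(P+1)}\})$ against path-length $P$. Its proof uses linear losses and in-order delays fixed in advance.

### 2.3 Additional Discussions

The closest impossibility results are those of Marinov and Zimmert (2021) and Qian and Wei (2026). They show that multi-armed bandit algorithms cannot be optimal for static and switching regret together when losses are adaptive. For oblivious losses without delays, Qian and Wei (2026) and Zhang (2026) give positive results. Our obstruction persists for oblivious losses, grows with $\bar d$, and disappears when feedback is in order.

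In high dimension, our hard losses use successively revealed directions (Nemirovski, 1994) and a penalty modeled on the wall function of Bubeck et al. (2019). Rajaraman and Han (2026) use hidden geometry to prove static lower bounds without delays.

## 3 Main Results

### 3.1 Necessary Assumptions

In round $t$, the adversary chooses $f_t$ knowing $\hat x_1,\dots,\hat x_{t-1}$, and the player chooses $\hat x_t$. Having seen $\hat x_t$, the adversary selects a set $\mathcal F_t$ of unreleased rounds and reveals $(k,f_k(\hat x_k))$ for $k\in\mathcal F_t$. The delay $d_k$ is defined by $k\in\mathcal F_{k+d_k-1}$, and everything is released by the end of round $T$. Both sides may randomize. The adversary draws the comparators before the game.

**Assumption 1.** The closed convex set $\mathcal K$ satisfies $r\mathcal B^n\subseteq\mathcal K\subseteq\mathcal B^n$, where $\mathcal B^n$ is the Euclidean unit ball. On $\mathcal K$, each $f_t$ is convex, $1$-Lipschitz, and bounded by $1$ in absolute value.

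**Assumption 2.** The delays incurred satisfy $\mathbb E\sum_td_t\le\bar dT$, where $T\ge10$ and $2\le\bar d\le T$.

**Assumption 3 (in-order).** The sequence $t+d_t$ is nondecreasing.

For a given algorithm, let $\mathrm{DR}(P)$ be the supremum of its expected dynamic regret under Assumptions 1 and 2, subject to $P_T\le P$. Thus $\mathrm{DR}(0)$ is its static regret. Define $\mathrm{DR}^{\rm in}(P)$ by also imposing Assumption 3.

Tildes hide powers of $\log T$. Constants may depend on $r$, and they depend on $n$ only when $n$ is declared fixed. Throughout,
$$\gamma=\min\{1,\sqrt{20\ln T/n}\}.$$

### 3.2 Lower Bound without the In-order Assumption

**Theorem 1.** *Let $\mathcal K=\mathcal B^n$, $B>0$ and $P\ge0$. Every algorithm with $\mathrm{DR}(0)\le B$ satisfies*
$$\mathrm{DR}(P)\ge cT\min\Big\{1,\sqrt\beta,\frac\beta\gamma\Big\},\qquad \beta=\frac{\bar d(P+1)}{\gamma B},$$
*where $c>0$ is an absolute constant. This remains true if both the hypothesis and the conclusion are restricted to either of the following classes of adversaries.*

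*(a) All losses $f_t(\cdot)$ and delay functions $d_t(\cdot)$ are drawn before the game, and $d_t=d_t(\hat x_t)$.*

*(b) The bound $\sum_td_t\le\bar dT$ holds surely. The losses are drawn before the game, but may be replaced by zero from some round onward.*

For fixed $n$, the bound is $\Omega(\min\{T,\bar dT(P+1)/B\})$.

### 3.3 Lipschitz-Optimistic Perturbed Leader (LOPL)

To match this bound, a missing value must not be amplified by the inverse probability of its query. Our first algorithm treats missing values optimistically and then restores Lipschitz continuity, which keeps its sampling distribution stable.

Given $B\in[1,T]$, let $\epsilon=B/T$. Let $\mathcal Y$ be a maximal $\epsilon$-separated subset of $\mathcal K$, so that $N=|\mathcal Y|\le(3/\epsilon)^n$. Set
$$K=\lceil2N\epsilon^{-2}\ln(2NT^4)\rceil,\qquad H=\Big\lceil\frac{\bar d+K}{\epsilon K}\Big\rceil,\qquad Z=\lfloor T/K\rfloor.$$
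We follow the perturbed leader (Kalai and Vempala, 2005), with a perturbation that is stable in the sense of differential privacy (see Abernethy et al., 2019).

**Lemma 1.** *For fixed $n$, there are a number $L=\tilde O(H)$ with $L\ge H$ and a random function $Q:\mathcal Y\to\mathbb R$ with the following properties. For every $A:\mathcal Y\to\mathbb R$, the minimizer of $A+Q$ is almost surely unique, and its law $p(A)$ has full support. Moreover:*

*(i) $e^{-\theta/H}p(A)\le p(A+f)\le e^{\theta/H}p(A)$ coordinatewise, for every $\theta$-Lipschitz $f$;*

*(ii) $\mathbb E\,\mathrm{Lip}(Q)\le L$ and $\Pr(\mathrm{Lip}(Q)\ge L-H-1)\le T^{-3}$.*

Divide time into blocks of $K$ rounds. In block $i$, decisions are drawn independently from a distribution $p_i$ on $\mathcal Y$. For $z>i$, let
$$\hat\ell_{i,z}(y)=\frac1{Kp_i(y)}\sum_t\frac{1+f_t(y)}2,$$
where the sum is over the rounds $t$ of block $i$ with $\hat x_t=y$ whose values arrive before block $z$. With $w_i(y)=\epsilon+\epsilon/(Np_i(y))$, define
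$$\bar\ell_{i,z}(y)=\mathrm{clip}_{[0,1]}\Big(\max_{y'\in\mathcal Y}\big\{\hat\ell_{i,z}(y')-w_i(y')-\|y-y'\|\big\}\Big).$$
This function is $1$-Lipschitz in $y$ and nondecreasing in $z$.

We skip very late values, as in Thune et al. (2019), by freezing the estimate at $\bar\ell_i=\bar\ell_{i,i+H+1}$. Frozen estimates enter a work function (Borodin et al., 1992):
$$W_i=\mathrm{Env}(W_{i-1})+\bar\ell_i,\qquad \mathrm{Env}(W)(y)=\min_{y'}\{W(y')+L\|y-y'\|\}.$$
All losses, estimates and work functions with index $i\le0$ are zero.

**Algorithm 1 (LOPL).** For $z=1,\dots,Z$:

1. Compute $A_z=W_{z-H-1}+\sum_{i=z-H}^{z-1}\bar\ell_{i,z}$.
2. Play $K$ independent draws from $p_z=p(A_z)$.

Play arbitrarily in the remaining rounds.

**Theorem 2.** *For fixed $n$, Algorithm 1 ensures, for all $P\ge0$,*
$$\mathrm{DR}(P)=\tilde O\Big(B+\big(\bar d+(T/B)^{n+2}\big)\frac{T(P+1)}B\Big).$$

We make no claim of computational efficiency for this algorithm.

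### 3.4 Softly Constrained Bandit Gradient Descent (Soft-BGD)

Our second algorithm keeps the two-level design of Wan et al. (2025). It replaces projected updates by a restoring force, in the spirit of Cutkosky and Orabona (2018), so that the noise in pending estimates can cancel.

**Algorithm 2 (descent routine).** The inputs are a closed convex set $\mathcal X\subseteq\mathcal B^p$, a rate $\eta$, and delayed vectors $a_k$. Set $y_1=0$. In round $t$:

1. Output the projection $x_t$ of $y_t$ onto $\mathcal X$.
2. Let $\nu_t=(y_t-x_t)/\|y_t-x_t\|$, or $\nu_t=0$ if $y_t=x_t$.
3. Set $y_{t+1}=y_t-\eta\big(2\nu_t+\sum_{k\in\mathcal F_t}a_k\big)$.

**Algorithm 3 (Soft-BGD).** Given $B\le T$, set $\delta=B/T$ and $\mathcal H=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Run one copy of Algorithm 2 on $\mathcal K$ for each $\eta\in\mathcal H$ (the experts). Run another copy on the simplex over $\mathcal H$ with rate $1/B$ (the meta-algorithm). In round $t$:

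1. Let the columns of $X_t$ be the experts' outputs, and let $w_t$ be the meta-algorithm's output.
2. Play $\hat x_t=(1-\delta)X_tw_t+\delta rs_t$, with $s_t$ uniform on the unit sphere.
3. For $k\in\mathcal F_t$, compute $\hat g_k=\frac{n(1-\delta)}{\delta r}f_k(\hat x_k)s_k$. Send $\hat g_k$ to the experts and $X_k^\top\hat g_k/\sqrt{|\mathcal H|}$ to the meta-algorithm.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\Gamma=\bar d$ if Assumption 3 holds or the numbers $d_1,\dots,d_T$ are fixed before the game. Otherwise let $\Gamma=\sqrt n\,\bar dT/B$. If $\max\{\sqrt nT^{3/4},\sqrt{\Gamma T}\}\le B\le T$, then for every $P\ge0$ the expected dynamic regret of Algorithm 3 against comparators with $P_T\le P$ is*
$$\tilde O\Big(B+\Big(\frac{nT^{3/2}}B+\sqrt{\Gamma T}\Big)\sqrt{P+1}\Big).$$

In the first case, the smallest admissible $B$ gives $\tilde O((\sqrt nT^{3/4}+\sqrt{\bar dT})\sqrt{P+1})$.

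### 3.5 Optimal Trade-offs

In both corollaries, $\mathcal K=\mathcal B^n$, and all rates are capped at $T$.

**Corollary 1.** *Fix $n$ and let $\bar d\ge T^{(n+2)/(n+4)}$.*

*(i) For each $P$, the infima of $\mathrm{DR}(P)$ and of $\mathrm{DR}^{\rm in}(P)$ over all algorithms are both $\tilde\Theta(\sqrt{\bar dT(P+1)})$.*

*(ii) One algorithm has $\mathrm{DR}^{\rm in}(P)=\tilde O(\sqrt{\bar dT(P+1)})$ for all $P$.*

*(iii) For any algorithm, $B=\mathrm{DR}(0)$ satisfies $B=\Omega(\sqrt{\bar dT})$ and, for all $P$,*
$$\mathrm{DR}(P)=\Omega\big(B+\bar dT(P+1)/B\big).$$
*For each $B\in[\sqrt{\bar dT},T]$, Algorithm 1 attains this curve up to logarithmic factors.*

**Corollary 2.** *Let $n$ be arbitrary, let $nT^{1/4}\le\bar d\le T/\sqrt n$, and put $B_0=n^{1/6}\bar d^{1/3}T^{2/3}$.*

*(i) The infimum of all $A$ for which some algorithm has $\mathrm{DR}(P)\le A\sqrt{P+1}$ for every $P$ is $\tilde\Theta(B_0)$.*

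*(ii) Suppose also that $T\le n^2\bar d$. For any algorithm, $B=\mathrm{DR}(0)$ satisfies $B=\tilde\Omega(B_0)$ and, for all $P$,*
$$\mathrm{DR}(P)=\tilde\Omega\Big(B+T\sqrt{\sqrt n\,\bar d(P+1)/B}\Big).$$
*For each $B\in[B_0,T]$, Algorithm 3 attains this curve up to logarithmic factors.*

**Remark 1.** By (1), the non-delayed bound $\sqrt nT^{3/4}\sqrt{P+1}$ survives in-order delays up to $\bar d\approx\sqrt nT^{1/4}$. When $T$ is polynomially larger than $n^2$, our results give the exact thresholds up to logarithmic factors. They are $\bar d\approx n\sqrt T$ with in-order feedback and $\bar d\approx nT^{1/4}$ without it.

## 4 Theoretical Analysis

We use the spherical cap bound (Ball, 1997): if $s$ is uniform on the unit sphere of $\mathbb R^m$ and $\|b\|\le1$, then
$$\Pr(|\langle b,s\rangle|>a)\le2e^{-ma^2/2}\qquad(a\ge0).\tag{2}$$

### 4.1 Proof of Theorem 1

Let $S_0=\lfloor P/2\rfloor+1$ and $K_0=1+\lfloor\bar dT/(200\gamma B)\rfloor$. Fix positive integers
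$$S\le S_0,\qquad K\le K_0,\qquad k\le\gamma^{-2},\qquad SkK\le T.$$
Split the first $SkK$ rounds into $S$ segments, each made of $k$ blocks of $K$ rounds. Call these rounds *live*. All other rounds have $f_t=0$ and $d_t=1$.

**Losses.** Independently for each segment, draw a uniformly random orthonormal tuple $v_1,\dots,v_k$. Put $\Delta=k^{-1/2}$, and use the comparator $u=\Delta\sum_iv_i$ throughout the segment. The comparator stays fixed after the last segment, so $P_T\le2(S-1)\le P$.

For block $i$ of the segment, let $E_i=\{v_1,\dots,v_{i-1}\}^\perp$ and $w_i=\Delta\sum_{j>i}v_j$. Define
$$h_i(x)=\max\{\langle a,x\rangle:a\in E_i,\ \|a\|\le1,\ |\langle a,w_i\rangle|\le\Delta\},\qquad F_i(x)=\tfrac14h_i(x)-\langle v_i,x\rangle.$$
A live round $t$ of this block has loss $f_t=(F_i+\xi_t)/3$, where the $\xi_t$ are independent and uniform on $[-1,1]$. Assumption 1 holds because $h_i$ is a nonnegative, $1$-Lipschitz support function.

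For every feasible $a$, we have $\langle a,u\rangle=\Delta\langle a,v_i\rangle+\langle a,w_i\rangle\le2\Delta$. Hence
$$F_i(0)=0,\qquad F_i(u)\le-\Delta/2.\tag{3}$$
For $n=1$, the construction is simply $F(x)=|x|/4\pm x$.

**Delays.** Let $\rho_t$ be the norm of the projection of $\hat x_t$ onto $E_i$. If
$$|3f_t(\hat x_t)-\rho_t/4|>1-\gamma\rho_t,\tag{4}$$
the value is *withheld* until the end of the block. Otherwise it is released at once. This defines an adversary of class (a).

For class (b) with $K>1$, no round is live after $Y_{\max}=\lfloor(\bar d-1)T/(K-1)\rfloor$ values have been withheld. This guarantees $\sum_td_t\le\bar dT$. For $K=1$, no modification is needed.

**Lemma 2.** *Let $Y$ be the number of withheld values, and let $R_0$ be three times the expected regret against the origin. For both adversaries,*
$$R_0\ge-9T^{-3},\qquad \mathbb EY\le4\gamma R_0+40T^{-3}.$$

For class (a), we must verify Assumption 2. Lemma 2 gives
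$$D:=\mathbb E\sum_t(d_t-1)\le(K-1)\mathbb EY\le\frac{\bar dT}{50B}\max\{R_0,0\}+0.4.$$
Suppose $D>\bar dT/2$. Consider the adversary that uses the construction with probability $q=\bar dT/(2D)$, and otherwise uses zero losses without delay. It belongs to class (a) and satisfies Assumption 2, so $qR_0\le3B$. Then $\bar dT/2=qD\le0.06\,\bar dT+0.4$, which is false. Therefore $D\le\bar dT/2$, and Assumption 2 holds.

For class (b), the hypothesis gives $R_0\le3B$ directly. If $K>1$, then
$$Y_{\max}\ge\max\Big\{1,\frac{\bar dT}{4(K-1)}\Big\}\ge\max\{1,50\gamma B\}.$$
By Markov's inequality, $Y$ reaches $Y_{\max}$ with probability at most $0.24+0.04$.

In both cases, the expected number of live rounds is at least $0.72\,SkK$. By (3), the expected dynamic regret is at least
$$\tfrac13\big(R_0+0.36\,\Delta SkK\big)\ge S\sqrt k\,K/9.$$

It remains to choose the parameters. Note that $S_0K_0\ge\beta T/600$. If $S_0K_0\ge T$, take $k=1$, $K=\min\{K_0,T\}$ and $S=\lfloor T/K\rfloor$, so that $SK\ge T/2$. Otherwise take $S=S_0$, $K=K_0$ and $k=\lfloor\min\{\gamma^{-2},T/(SK)\}\rfloor$. Then
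$$S\sqrt k\,K\ge\tfrac1{\sqrt2}\min\big\{S_0K_0/\gamma,\sqrt{S_0K_0T}\big\},$$
which proves the theorem. ∎

### 4.2 Proof of Lemma 2

Consider an *ideal game* with the same randomness. In a live round $t$, it uses $(\rho_t/4-b_t+\xi_t)/3$ in place of $f_t(\hat x_t)$, both as feedback and in (4). Here $b_t$ is $\langle v_i,\hat x_t\rangle$ clipped to $[-\gamma\rho_t,\gamma\rho_t]$.

Fix a block. Let $\mathcal P$ be generated by the player's random seed, the earlier segments, $v_1,\dots,v_{i-1}$, and the noise before the block. The ideal history before the block is $\mathcal P$-measurable.

Given the past and all the vectors, $\xi_t-b_t$ is uniform on an interval of length $2$ that contains $[-1+\gamma\rho_t,1-\gamma\rho_t]$. So the value is withheld with probability exactly $\gamma\rho_t$. If it is released, $\xi_t-b_t$ is uniform on the smaller interval. Neither law depends on $v_i,\dots,v_k$.

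By induction through the block, $\hat x_t$ and the event that $t$ is live are jointly independent of $(v_i,\dots,v_k)$ given $\mathcal P$. Also $\mathbb E[v_i\mid\mathcal P]=0$. With $X=\mathbb E\sum_{t\text{ live}}\rho_t$, the ideal game therefore satisfies
$$\mathbb E\sum_{t\text{ live}}\big(\rho_t/4-\langle v_i,\hat x_t\rangle\big)=X/4,\qquad \mathbb EY=\gamma X.\tag{5}$$

Call a live round of the ideal game *bad* if $|\langle v_i,\hat x_t\rangle|>\gamma\rho_t$ or $|\langle w_i,\hat x_t\rangle|>\Delta\rho_t$. If $\gamma=1$, then $k=1$ and $w_1=0$, so no round is bad. Otherwise $\dim E_i\ge n/2$, $\Delta\ge\gamma$ and $\|w_i\|\le1$. Given $\mathcal P$, the directions of $v_i$ and of any nonzero $w_i$ are uniform in $E_i$. By (2) and a union bound, some round is bad with probability at most $4Te^{-n\gamma^2/4}=4T^{-4}$.

In a round that is not bad, $h_i(\hat x_t)=\rho_t$. Indeed, this is trivial if $\rho_t=0$, and otherwise the normalized projection of $\hat x_t$ onto $E_i$ is feasible in the definition of $h_i$. Thus the real and ideal games coincide unless some round is bad.

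The real sum of the values $F_i(\hat x_t)$ is at least $-T$, and the ideal sum in (5) is at most $5T/4$. Consequently, in the real game,
$$R_0\ge X/4-9T^{-3},\qquad \mathbb EY\le\gamma X+4T^{-3}.$$
Since $X\ge0$, both claims follow. ∎

### 4.3 Proof of Theorem 2

We have $K=\tilde O(\epsilon^{-n-2})$ and $(\bar d+K)/\epsilon\le HK\le2(\bar d+K)/\epsilon$. It therefore suffices to prove the bound $O(B+KL(P+1))$. We may assume $HK\le T$, since otherwise this is trivial.

**Estimates.** Let $\ell_i$ be the average of $(1+f_t)/2$ over block $i$. Let $\hat\ell_i$ be its estimate once all values have arrived.

Within block $i$, the variables $\frac{1+f_t(y)}2(\mathbb I(\hat x_t=y)-p_i(y))$ are martingale differences. They are bounded by $1$ and have conditional variance at most $p_i(y)$. By Freedman's (1975) inequality, their sum exceeds $\sqrt{2Kp_i(y)\iota}+\iota$ in absolute value with probability at most $2e^{-\iota}$.

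Take $\iota=\ln(2NT^4)$ and use $\iota/K\le\epsilon^2/(2N)$. With probability at least $1-T^{-3}$, we get $|\hat\ell_i-\ell_i|\le w_i$ everywhere for all $i\le Z$. We argue pathwise on this event, whose complement contributes $O(1)$ regret.

Let $m_{i,z}$ count the values of block $i$ that are missing at the start of block $z$. Since $\ell_i$ is $1$-Lipschitz, $\hat\ell_{i,z}-w_i\le\bar\ell_{i,z}\le\ell_i$. Also $\langle p_i,w_i\rangle=2\epsilon$ and $\langle p_i,\hat\ell_i-\hat\ell_{i,z}\rangle\le m_{i,z}/K$. Hence
$$\langle p_i,\ell_i-\bar\ell_{i,z}\rangle\le4\epsilon+m_{i,z}/K.\tag{6}$$

**Potential.** The function $\Psi(A)=\mathbb E_Q\min_y(A+Q)(y)$ is concave with gradient $p(A)$. Let $g\ge0$, and let $f:\mathcal Y\to[0,1]$ be $1$-Lipschitz. Integrating the gradient and applying Lemma 1(i) gives
$$\Psi(A+f+g)-\Psi(A+f)\ge(1-1/H)\big(\Psi(A+g)-\Psi(A)\big),$$
$$\Psi(A+f)-\Psi(A)\ge(1-1/H)\langle p(A),f\rangle.$$
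Adding these, and using $\Psi(A+g)-\Psi(A)\le\langle p(A),g\rangle$, yields
$$\langle p(A),f\rangle\le\Psi(A+g+f)-\Psi(A+g)+\frac{1+\langle p(A),g\rangle}H.\tag{7}$$

If $\mathrm{Lip}(h)<L$, then $W+h$ and $\mathrm{Env}(W)+h$ have the same minimum and the same minimizers. This is because, for each $y'$, the function $y\mapsto L\|y-y'\|+h(y)$ is uniquely minimized at $y'$. By Lemma 1(ii), for $0\le W\le Z$ and any $(H+1)$-Lipschitz $h$,
$$\Psi(W+h)\le\Psi(\mathrm{Env}(W)+h)+ZT^{-3},\qquad \mathrm{TV}\big(p(W),p(\mathrm{Env}(W))\big)\le T^{-3}.\tag{8}$$

**Stability.** Let $\max\{1,z-H\}\le i<z$. By Lemma 1(i), $p_z$ is within a factor $e$ of $p(W_{z-H-1})$, and $p_i$ is within a factor $e$ of $p(W_{i-H-1})$. At most $H$ updates separate these work functions. Each costs a factor $e^{1/H}$ and, by (8), a total variation error $T^{-3}$. Since $HT^{-3}\le\epsilon$,
$$\langle p_z,h\rangle\le e^3\big(\langle p_i,h\rangle+\epsilon\big)\qquad\text{for all }h:\mathcal Y\to[0,1].\tag{9}$$

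**Telescoping.** Define $\tilde A_z=W_{z-H-1}+\sum_{i=z-H}^{z-1}\bar\ell_i$ and $g_z=\tilde A_z-A_z\ge0$. We have $\tilde A_1=0$ and
$$\tilde A_{z+1}=\mathrm{Env}(W_{z-H-1})+\sum_{i=z-H}^{z}\bar\ell_i.$$
Apply (7) with $(A,g,f)=(A_z,g_z,\bar\ell_z)$, then apply (8), and sum over $z\le Z$:
$$\sum_z\langle p_z,\bar\ell_z\rangle\le\Psi(\tilde A_{Z+1})-\Psi(0)+\frac1H\sum_z\big(1+\langle p_z,g_z\rangle\big)+1.\tag{10}$$

Write $D=\sum_td_t$. The value of round $t$ is missing at the start of at most $1+d_t/K$ later blocks. Since $\bar\ell_i\le\ell_i$, inequalities (6) and (9) give
$$\frac1H\sum_z\langle p_z,g_z\rangle\le e^3\Big(5\epsilon Z+\frac{T+D/K}{HK}\Big).\tag{11}$$
A value missing from a frozen estimate has $d_t>HK$. So (6) also gives
$$\sum_z\langle p_z,\ell_z-\bar\ell_z\rangle\le4\epsilon Z+\frac D{HK^2}.\tag{12}$$

**Comparators.** Let $u'_z$ be the first comparator of block $z$. Choose $y_1\in\mathcal Y$ within $\epsilon$ of $u_1'$. Keep $y_z=y_{z-1}$ if this point is within $3\epsilon$ of $u_z'$, and otherwise choose $y_z\in\mathcal Y$ within $\epsilon$ of $u'_z$.

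Between consecutive choices, the comparator travels some distance $a>2\epsilon$, while the grid point moves at most $a+2\epsilon\le2a$. Thus $(y_z)$ has path-length at most $2P$. Replacing the comparators by $(y_z)$ costs at most $3\epsilon T+KP$.

By induction, $W_j(y_j)\le\sum_{i\le j}\ell_i(y_i)+2LP$. Evaluate $\tilde A_{Z+1}+Q$ at $y_{\max\{1,Z-H\}}$, and bound each of the last $H$ estimates by $1$. Lemma 1(ii) gives
$$\Psi(\tilde A_{Z+1})-\Psi(0)\le\sum_z\ell_z(y_z)+2LP+H+2L.\tag{13}$$

Combine (10)–(13), multiply by $2K$, and take expectations. Including the fewer than $K$ remaining rounds, the dynamic regret is
$$O\big(KL(P+1)+\epsilon T+T/H+\mathbb ED/(HK)\big).$$
Each of the last three terms is at most $B$. ∎

### 4.4 Proof of Lemma 1

Let $J=\lceil\log_2(3/\epsilon)\rceil$. For $0\le j\le J$, put $a_j=2^{-j}$, and let $\mathcal N_j$ be a maximal $a_j$-separated subset of $\mathcal K$. For $c\in\mathcal N_j$, define
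$$\phi_{j,c}(y)=\min\{a_j,(2a_j-\|y-c\|)_+\}.$$
Let $\lambda=6(J+1)H$, and set $Q=-\lambda\sum_{j,c}\zeta_{j,c}\phi_{j,c}$, where the $\zeta_{j,c}$ are independent standard exponential variables.

Fix $y\in\mathcal Y$, and choose $c_j\in\mathcal N_j$ within $a_j$ of $y$. Each $\phi_{j,c_j}$ attains its maximum $a_j$ at $y$. For any other $y'\in\mathcal Y$, some $j$ satisfies $\|y-y'\|/6<a_j\le\|y-y'\|/3$, and for this $j$ we have $\phi_{j,c_j}(y')=0$. In particular, ties have probability zero, and
$$\sum_j\big(\phi_{j,c_j}(y)-\phi_{j,c_j}(y')\big)\ge\|y-y'\|/6.$$

Suppose $y$ minimizes $A+Q$ and $f$ is $\theta$-Lipschitz. After each $\zeta_{j,c_j}$ is increased by $6\theta/\lambda$, the point $y$ minimizes $A+f+Q$. This translation multiplies the density by $e^{-\theta/H}$, which proves the lower bound in (i). The upper bound follows by using $-f$. A sufficiently large translation makes $y$ the minimizer, which gives full support.

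By a volume argument, at most $5^n$ functions of each level are nonzero at any point. Hence $\mathrm{Lip}(Q)\le2\cdot5^n(J+1)\lambda\max\zeta_{j,c}$. There are $N_0\le(J+1)(18T)^n$ variables. Their maximum exceeds $\ln(T^3N_0)$ with probability at most $T^{-3}$, and its mean is at most $1+\ln N_0$. So (ii) holds with
$$L=H+2+2\cdot5^n(J+1)\lambda\ln(T^3N_0).\qquad∎$$

### 4.5 Proof of Theorem 3

Let $\mathcal G_t$ be generated by the adversary's randomness and $s_1,\dots,s_{t-1}$. Define $\hat f_t(x)=\mathbb E_bf_t((1-\delta)x+\delta rb)$, with $b$ uniform on $\mathcal B^n$. On $\mathcal K$, this function is convex, $1$-Lipschitz, and within $2\delta$ of $f_t$.

Lemma 1 of Flaxman et al. (2005) states that $\nabla\mathbb E_bf(x+\rho b)=\frac n\rho\mathbb E_s[f(x+\rho s)s]$. Therefore
$$\mathbb E[\hat g_t\mid\mathcal G_t]=g_t:=\nabla\hat f_t(X_tw_t),\qquad\|g_t\|\le1,\qquad\|\hat g_t\|\le\Lambda:=\frac n{\delta r}.$$
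By convexity, the expected dynamic regret is at most $6B+\mathbb E\sum_t\langle g_t,X_tw_t-u_t\rangle$.

**Lemma 3.** *Let $C_t$ be $\mathcal G_t$-measurable $p\times n$ matrices of operator norm at most $1$, where $p\le\max\{n,|\mathcal H|\}$. Run Algorithm 2 with $a_t=C_t\hat g_t$. For $\mathcal G_1$-measurable comparators in $\mathcal X$ with path-length at most $P$,*
$$\mathbb E\sum_t\langle C_tg_t,x_t-u_t\rangle=\tilde O\Big(\frac{P+1}\eta+\eta T(\Lambda^2+\Gamma)\Big).$$

The condition on $B$ gives $T(\Lambda^2+\Gamma)=O(B^2)$. Apply Lemma 3 to the meta-algorithm, with $C_t=X_t^\top/\sqrt{|\mathcal H|}$ and a fixed vertex as comparator. Its linearized regret against any expert is $\tilde O(B)$.

We may assume $P\le2T$. Then some $\eta\in\mathcal H$ is within a constant factor of $\sqrt{(P+1)/(T(\Lambda^2+\Gamma))}$. By Lemma 3 with $C_t=I$, this expert has linearized regret $\tilde O(\sqrt{T(\Lambda^2+\Gamma)(P+1)})$. Adding the bounds completes the proof. ∎

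### 4.6 Proof of Lemma 3

Write $\bar a_t=C_tg_t$. Let $U_t$ be the set of earlier rounds still pending at the start of round $t$. Put $m_t=|U_t|$ and $e_t=\sum_{k\in U_t}a_k$. Assumption 2 gives $\mathbb E\sum_tm_t\le\bar dT$.

As in perturbed iterate analysis (Mania et al., 2017), define $z_t=y_t-\eta e_t$. Then $z_{t+1}=z_t-\eta(a_t+2\nu_t)$.

Let $\Phi(v)=\|v\|^2/2$ for $\|v\|\le6$, and $\Phi(v)=6\|v\|-18$ otherwise. This function is $1$-smooth and $6$-Lipschitz. We claim that
$$\langle\bar a_t,x_t-u_t\rangle\le\langle\bar a_t+2\nu_t,\nabla\Phi(y_t-u_t)\rangle.\tag{14}$$
Put $b=\|y_t-x_t\|$ and $l=\|y_t-u_t\|$. The projection property gives $\langle\nu_t,y_t-u_t\rangle\ge b$. If $l\le6$, the right side of (14) exceeds the left by at least $2b-b$. If $l>6$, then $b\ge l-2$, so the right side is at least $6(l-4)/l\ge2$, while the left side is at most $2$.

Replacing $y_t$ by $z_t$ in (14) costs at most $3\eta\|e_t\|$. Smoothness gives
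$$\eta\langle a_t+2\nu_t,\nabla\Phi(z_t-u_t)\rangle\le\Phi(z_t-u_t)-\Phi(z_{t+1}-u_t)+\eta^2(\Lambda^2+4).$$
Both $z_t$ and $\nu_t$ are $\mathcal G_t$-measurable. Taking expectations and telescoping yields
$$\mathbb E\sum_t\langle\bar a_t,x_t-u_t\rangle\le\frac{1/2+6P}\eta+\eta T(\Lambda^2+4)+3\eta\sum_t\mathbb E\|e_t\|.\tag{15}$$

It remains to bound $\mathbb E\|e_t\|$. The vectors $\xi_k=a_k-\bar a_k$ are martingale differences with conditional second moment at most $\Lambda^2$.

**Delays fixed in advance.** Here $U_t$ is $\mathcal G_1$-measurable, so
$$\mathbb E\|e_t\|\le\mathbb E[m_t+\Lambda\sqrt{m_t}]\le2\mathbb Em_t+\Lambda^2.$$

**In-order delays.** Here $U_t=\{t-m_t,\dots,t-1\}$. Let $M_j$ be the maximum of $\|\sum_{k=t-m}^{t-1}\xi_k\|$ over $m\le\min\{2^j,t-1\}$. It is at most twice the largest norm of a forward partial sum in this window. Doob's inequality therefore gives $\mathbb EM_j^2\le2^{j+4}\Lambda^2$.

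If $2^{j-1}<m_t\le2^j$, then $\|e_t\|\le m_t+M_j\le2m_t+M_j^2/2^{j+1}$. Summing the last term over $0\le j\le\lceil\log_2T\rceil$ gives
$$\mathbb E\|e_t\|\le2\mathbb Em_t+O(\Lambda^2\log T).$$

**Arbitrary delays.** Take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^p$ with $|\mathcal N|\le5^p$. However $U_t$ is selected,
$$\|e_t\|\le2\Lambda\Big(\gamma m_t+\max_{v\in\mathcal N}\sum_{k=1}^T\chi_k(v)\Big),\qquad\chi_k(v)=\big(|\langle C_k^\top v,s_k\rangle|-\gamma\big)_+.$$
If $\gamma=1$, then $\chi_k=0$. Otherwise (2) gives
$$\mathbb E\big[e^{\sqrt n\chi_k(v)}\mid\mathcal G_k\big]\le1+2T^{-10}\int_0^\infty e^{y-y^2/2}\,dy\le1+\frac1T.$$
So $\mathbb E\exp(\sqrt n\sum_k\chi_k(v))\le e$ for each $v$. By Jensen's inequality, the maximum over $\mathcal N$ has expectation at most $(p\ln5+1)/\sqrt n$. Since $\Lambda\ge n$, we obtain
$$\mathbb E\|e_t\|\le2\Lambda\gamma\,\mathbb Em_t+\tilde O(\Lambda^2),\qquad\text{where }\Lambda\gamma=\tilde O(\sqrt nT/B).$$

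In each case $\sum_t\mathbb E\|e_t\|=\tilde O(T(\Lambda^2+\Gamma))$, and (15) proves the lemma. ∎

### 4.7 Proof of Corollaries 1 and 2

For Corollary 1, the condition $B\ge\sqrt{\bar dT}$ implies $(T/B)^{n+2}\le(T/\bar d)^{(n+2)/2}\le\bar d$. Theorem 2 then gives the upper bound in (iii). The lower bounds in (iii) follow from Theorem 1 and $\mathrm{DR}(P)\ge\mathrm{DR}(0)$.

Part (ii) follows from Theorem 3, because $\bar d\ge\sqrt T$. The upper bound in (i) follows from (iii) with $B=\min\{T,\sqrt{\bar dT(P+1)}\}$. The lower bound in (i) is the result quoted in Section 2.2, applied to the first coordinate with $d=\lfloor\bar d\rfloor$.

For Corollary 2, the conditions on $\bar d$ give
$$n^{3/2}T/\bar d\le\sqrt nT^{3/4}\le B_0\le T.$$
So Theorem 3 applies to every $B\in[B_0,T]$ with $\Gamma=\sqrt n\,\bar dT/B$, and $nT^{3/2}/B\le\sqrt{\Gamma T}$. This gives the upper bound in (ii), and $B=B_0$ gives the one in (i).

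For the lower bound in (i), apply Theorem 1 with $B=A$ and $P+1=\max\{1,\gamma A/\bar d\}$. Then $\beta\ge1$, so $A\sqrt{P+1}\ge cT$. Thus $A\ge cT$ or $A^3\ge c^2\bar dT^2/\gamma$. Either way, $A=\tilde\Omega(B_0)$.

For the lower bound in (ii), Theorem 1 with $P=0$ gives $B=\tilde\Omega(\min\{T,B_0,\sqrt{n\bar dT}\})$. Since $T\le n^2\bar d$, this minimum equals $B_0$, and $B_0\ge T/\sqrt n$. Now fix $P$. If $\sqrt\beta\ge\gamma$, Theorem 1 gives $\mathrm{DR}(P)\ge cT\min\{1,\sqrt\beta\}$. Otherwise $T\sqrt\beta\le\gamma T=\tilde O(B)$. Together with $\mathrm{DR}(P)\ge B$, these two cases prove the claim. ∎

## 5 Conclusion

When delays can depend on decisions, the in-order assumption determines whether a bandit algorithm can adapt to an unknown path-length at no polynomial cost. For large average delay, we identified the full trade-off between static and dynamic regret, up to logarithmic factors, in fixed and in high dimension. The dependence on decisions is essential: for delays fixed in advance, Theorem 3 gives the in-order rate under any arrival order. We leave open the full trade-off for small delays and in intermediate dimensions.

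## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari. Online learning via the differential privacy lens. *NeurIPS*, 2019.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet. No weighted-regret learning in adversarial bandits with delays. *JMLR*, 2022.
- A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 1992.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
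- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.
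- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- T. S. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
- D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.
- Y. Wan, C. Yao, M. Song, and L. Zhang. Improved regret for bandit convex optimization with delayed feedback. *NeurIPS*, 2024.
- Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang. Non-stationary delayed online convex optimization: From full-information to bandit setting. arXiv:2305.12131, extended version, 2025.
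- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- P. Zhao, G. Wang, L. Zhang, and Z.-H. Zhou. Bandit convex optimization in non-stationary environments. *JMLR*, 2021.
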